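# Faster Fixed-Parameter Algorithms for Multicommodity Demand Flow in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multicommodity Demand Flow in Trees asks for a most profitable set of flows that fits into a capacitated tree. Guo and Niedermeier solved it in $O(2^k\cdot mn)$ time for $n$ nodes, $m$ flows, and at most $k$ input flows through any node. We lower the exponent by also using the maximum number $\ell\le k$ of input flows through an edge. For arbitrary profits we obtain $O(2^{\min\{k,\,k/2+3\ell/4\}}(m+n))$ time. For polynomially bounded integer profits, the exponential factor drops to $2^{(k+\ell)/2}$. We also find a best solution with at most $s$ routed flows per node in $2^{O(s)}\ell^s(m+n)\log(m+n)$ time, whatever the value of $k$. Assuming the Primal Pathwidth SETH, neither the base 2 in a bound depending on $k$ alone nor the exponent in $\ell^s$ can be reduced by a constant factor.

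**Keywords.** Graph algorithms, unsplittable flow, exact algorithms, fixed-parameter tractability, lower bounds.

## 1 Introduction

In a tree there is no choice of routes, but deciding which requests to accept can still be hard. This is the case for Multicommodity Demand Flow in Trees (MDFT), also called Unsplittable Flow on Trees, where flows with individual demands and profits compete for edge capacities. The formal definition is given in Sect. 2.

Guo and Niedermeier [11] proved that MDFT can be solved in $O(2^k\cdot mn)$ time, where $k$ is the largest number of input flows through a node. They also observed that it remains NP-hard when the largest number $\ell$ of input flows through an edge is at most six. They left two questions. Can the exponential bound be improved? And what happens if one counts only the flows of a solution that pass through a node?

We address both. Although $\ell$ is of no use as a parameter on its own, it can replace $k$ in half of the exponent: for polynomially bounded integer profits, the exponential factor becomes $2^{(k+\ell)/2}$. This is an exponential saving unless a single edge carries nearly $k$ flows. For arbitrary real profits we reach the exponent $k/2+3\ell/4$, which is below $k$ whenever $\ell<2k/3$. For example, if $\ell=k/5$, the two factors are at most $1.52^k$ and $1.57^k$. Some condition such as $\ell<k$ appears unavoidable, since we show that a base below 2 for all instances would refute the Primal Pathwidth SETH.

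Concerning the second question, let $s$ be a given bound on the number of routed flows through any node. We show that MDFT is fixed-parameter tractable with respect to $\ell+s$. Since one may always take $s=k$, this extends the tractability result of [11]. With respect to $s$ alone, we prove W[1]-hardness even for unit demands and unit profits.

## 2 Problem Definition and Previous Results

We consider the following problem.

**Input:** A tree $T$ with $n$ nodes and positive integer edge capacities $c(e)$, and a collection $F$ of $m\ge1$ flows. A flow $f$ is the path between two distinct nodes, with a positive integer demand $d(f)$ and a positive real profit $p(f)$.

**Task:** Find a routable set $F'\subseteq F$ of maximum total profit $p(F')$.

Let $F_e$ be the set of flows using edge $e$, and $F_v$ the set of flows containing node $v$, possibly as an endpoint. A set $F'$ is *routable* if $d(F'\cap F_e)\le c(e)$ for all $e$. It is *$s$-thin* if $|F'\cap F_v|\le s$ for all $v$. We put
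$$k:=\max_v|F_v|,\qquad \ell:=\max_e|F_e|,$$
so that $1\le\ell\le k$. As in [11], table accesses, additions, and comparisons have unit cost.

MDFT is NP-hard for unit demands and profits [9]; see [6] for approximation algorithms. To our knowledge, the factor $2^k$ of [11] has not been improved. Other parameters have received more attention. For unit demands and profits, the problem is fixed-parameter tractable in the number of rejected flows [3]. For unit profits, it is fixed-parameter tractable in the size of the solution plus the number of distinct demands [18].

With general demands, MDFT on paths is W[1]-hard in the size of the solution [21] and in the maximum capacity [8]. Either result already implies W[1]-hardness in $s$. Neither covers unit demands, for which paths are solvable in polynomial time.

Our quantitative lower bounds use the *Primal Pathwidth SETH* (pw-SETH) of Lampis [13]. It states that for no $\varepsilon>0$ can satisfiability of a 3-CNF formula $\varphi$ be decided in $(2-\varepsilon)^{\mathrm{pw}}|\varphi|^{O(1)}$ time, given a path decomposition of width $\mathrm{pw}$ of its primal graph. This hypothesis has so far survived the announced refutation of the Exponential Time Hypothesis [20]; see [14]. The methods behind that refutation may lead to better bounds than ours when $\ell$ is very small compared with $k$. We do not use them, and our bounds hold for all ratios $\ell/k$.

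Several of our tools are known. The computation at a node is a max-plus form of tensor network contraction, whose cost is governed by the treewidth of a line graph [17,4]. Harvey and Wood [12] determined this treewidth for complete graphs. Gaspers [10] gives asymptotic cutwidth bounds for simple graphs of fixed maximum degree. Fast matrix multiplication was used for exponential-time optimization by Williams [22] and in dynamic programming by Dorn [7]. Our main additional ingredient is Lemma 1, which treats arbitrary multigraphs and has no error term.

## 3 The Algorithms

We first set up the tables and prove an ordering lemma. Next, we describe the dynamic programming and analyze it. The last subsection deals with thin solutions.

### 3.1 Conventions and Basic Tools

For every flow $f$, attach a new leaf to each of its endpoints by an edge of capacity $d(f)$, extend $f$ to these two leaves, and *mark* one of them. Attach a new root to some original node by an edge $e_0$ of capacity one, which no flow uses. The tree now has $O(m+n)$ nodes, and flows end only at leaves. The values $k$ and $\ell$, routability, and thinness are unchanged.

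Let $e$ be the edge from a node $v$ to its parent. Let $T[v]$ be the subtree rooted at $v$, and $F[v]$ the set of flows with an endpoint in $T[v]$. For $X\subseteq F_e$, consider the sets $S\subseteq F[v]$ with $S\cap F_e=X$ that respect the capacities of $e$ and of all edges of $T[v]$. Define $D_e(X)$ as the maximum, over these sets, of the profit of the flows in $S$ whose marked endpoint lies in $T[v]$. If no such set exists, put $D_e(X):=-\infty$.

The optimum is $D_{e_0}(\emptyset)$. If $v$ is a leaf, then $|F_e|\le1$ and $D_e$ is immediate. If $v$ is an inner node, then $D_e(X)=-\infty$ for $d(X)>c(e)$, and otherwise
$$D_e(X)=\max_{\substack{Y\subseteq F_v\\ Y\cap F_e=X}}\ \sum_{x\text{ child edge of }v}D_x(Y\cap F_x).\tag{1}$$
Indeed, a flow with endpoints in two child subtrees belongs to $F_v$. Hence partial solutions for the children that agree with a common $Y$ combine into one partial solution for $v$. Every partial solution for $v$ arises in this way, and the marks ensure that no profit is counted twice.

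Every flow in $F_v$ uses exactly two of the tree edges at $v$. The *junction graph* $G_v$ has these tree edges as vertices, and each flow in $F_v$ is an edge of $G_v$ between the two tree edges it uses. The same view underlies the connection between stars and matchings in [9]. Thus $G_v$ is a loopless multigraph with at most $k$ edges and maximum degree at most $\ell$.

Given an ordering $x_1,\dots,x_r$ of the vertices of a multigraph, we associate three edge sets with position $i$:

- $A_i$ consists of the edges from a vertex before $x_i$ to a vertex after $x_i$;
- $L_i$ consists of the edges from $x_i$ to an earlier vertex;
- $R_i$ consists of the edges from $x_i$ to a later vertex.

We choose the ordering by a degree-weighted version of the greedy peeling known from dense subgraph problems [5].

**Lemma 1** *Let $G$ be a loopless multigraph with $\kappa$ edges and maximum degree $\lambda$. In $O(\kappa+1)$ time per vertex, one can find an ordering in which, at every position $i$, the numbers $\alpha=|A_i|$, $\beta=|L_i|$, and $\gamma=|R_i|$ satisfy*

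*(i) $\alpha+\beta+\gamma\le\kappa/2+3\lambda/4$, and*

*(ii) $\alpha+\beta+\gamma-\frac58\min\{\alpha,\beta,\gamma\}\le(\kappa+\lambda)/2$.*

**PROOF.** Isolated vertices are placed first, where $\alpha=\beta=\gamma=0$. So assume that there are none and that $1\le\lambda\le\kappa$. Put $M:=2\kappa-\lambda\ge\lambda$.

For a vertex set $B$ with complement $\bar B$, let $\mathrm{in}(B)$ count the edges inside $B$ and $\mathrm{cut}(B)$ those between $B$ and $\bar B$. Let $\mathrm{vol}(B)=2\,\mathrm{in}(B)+\mathrm{cut}(B)$ be its degree sum. Call $B$ *good* if
$$M\cdot\mathrm{cut}(B)\le \mathrm{vol}(B)\,(2\kappa-\mathrm{vol}(B)).\tag{2}$$
The complement of a good set is good. Substituting $\mathrm{cut}(B)=\mathrm{vol}(B)-2\,\mathrm{in}(B)$ turns (2) into
$$2M\cdot\mathrm{in}(B)\ge \mathrm{vol}(B)\,(\mathrm{vol}(B)-\lambda).\tag{3}$$
Eliminating instead $\mathrm{vol}(B)$ and $\kappa=\mathrm{in}(B)+\mathrm{in}(\bar B)+\mathrm{cut}(B)$ turns (2) into
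$$\mathrm{cut}(B)\,(\mathrm{cut}(B)-\lambda)\le4\,\mathrm{in}(B)\,\mathrm{in}(\bar B).\tag{4}$$

*The ordering.* Let $B$ be nonempty and good, and put $w:=\mathrm{vol}(B)$. Choose $x\in B$ for which the fraction of its edges that stay inside $B$ is smallest. The degree-weighted average of these fractions is $2\,\mathrm{in}(B)/w$. Hence, with $\delta:=\deg(x)$ and $B':=B\setminus\{x\}$,
$$\mathrm{in}(B')\ge \mathrm{in}(B)\,(1-2\delta/w).$$
We claim that $B'$ is good. If $w-\delta\le\lambda$, the right side of (3) for $B'$ is at most zero. Otherwise $w>2\delta$, and (3) for $B$ gives
$$2M\cdot\mathrm{in}(B')\ge(w-\lambda)(w-2\delta)=(w-\delta)(w-\delta-\lambda)+\delta(\lambda-\delta).$$
As $\delta\le\lambda$, this proves (3) for $B'$.

The full vertex set is good. Remove its vertices one at a time by this rule, at cost $O(\kappa)$ each, and list them in order of removal. Then all suffixes and all prefixes are good. We use only this property, which the reversed ordering shares.

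Fix a position $i$, and let $B:=\{x_1,\dots,x_{i-1}\}$ and $\delta:=\beta+\gamma\le\lambda$.

*Part (i).* Put $u:=\kappa-\mathrm{vol}(B)$. Inequality (2) for $B$ and for $B\cup\{x_i\}$ reads
$$M(\alpha+\beta)\le\kappa^2-u^2,\qquad M(\alpha+\gamma)\le\kappa^2-(u-\delta)^2.$$
Since $u^2+(u-\delta)^2\ge\delta^2/2$, we obtain
$$2(\alpha+\beta+\gamma)\le\frac{2\kappa^2-\delta^2/2}{M}+\delta .$$
The right side is nondecreasing for $0\le\delta\le M$. Its value at $\delta=\lambda$ is $\kappa+3\lambda/2$.

*Part (ii).* If $\alpha$ is the minimum, then the left side of (ii) is
$$\delta+3\alpha/8\le\delta+(\kappa-\delta)/2\le(\kappa+\lambda)/2.$$
Otherwise we may assume, by the symmetry under reversal, that $\gamma$ is the minimum. Then $\gamma\le\lambda/2$. Put
$$t:=\mathrm{cut}(B)=\alpha+\beta,\qquad y:=\mathrm{in}(B),\qquad z:=\mathrm{in}(\bar B)\ge\gamma.$$
As $\kappa=t+y+z$, the claim $t+3\gamma/8\le(\kappa+\lambda)/2$ is equivalent to
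$$y+z+\lambda-t\ge3\gamma/4.\tag{5}$$

**Case 1.** Suppose $z\le\lambda/4$. By (4), $t(t-\lambda)\le y\lambda$. Thus either $t\le\lambda$ or $t-\lambda\le y\lambda/t\le y$. In both cases the left side of (5) is at least $z\ge\gamma$.

**Case 2.** Suppose $z>\lambda/4$. By (4), $y\ge(t^2-\lambda t)/(4z)$, so
$$y+z+\lambda-t\ge\frac{(t-\lambda/2-2z)^2}{4z}+\frac\lambda2-\frac{\lambda^2}{16z}.$$
Let $\zeta:=\min\{z,\lambda/2\}$. Then $\gamma\le\zeta$ and $\lambda/4<\zeta\le\lambda/2$. The right side above is therefore at least
$$\frac\lambda2-\frac{\lambda^2}{16\zeta}=\frac{3\zeta}4+\frac{(6\zeta-\lambda)(\lambda-2\zeta)}{16\zeta}\ge\frac{3\gamma}4 .$$
This proves (5). □

### 3.2 Dynamic Programming by Matrix Products

We compute the tables from the leaves to the root. At an inner node $v$, order the vertices of $G_v$ as $x_1,\dots,x_r$ by Lemma 1. Let $x_j=e$ be the parent edge. Let $C_i$ be the set of flows joining $\{x_1,\dots,x_i\}$ to the remaining vertices, so that
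$$C_{i-1}=A_i\cup L_i,\qquad C_i=A_i\cup R_i,\qquad F_{x_i}=L_i\cup R_i .$$
We evaluate (1) in three steps.

**Step 1.** For $0\le i<j$ and $Z\subseteq C_i$, let $Q_i(Z)$ be the maximum of $\sum_{h\le i}D_{x_h}(Y\cap F_{x_h})$ over all $Y\subseteq F_v$ with $Y\cap C_i=Z$. We have $Q_0(\emptyset)=0$. The flows in $R_i$ do not affect the first $i-1$ summands. Hence, for $1\le i<j$, $A\subseteq A_i$, and $R\subseteq R_i$,
$$Q_i(A\cup R)=\max_{L\subseteq L_i}\bigl(Q_{i-1}(A\cup L)+D_{x_i}(L\cup R)\bigr).\tag{6}$$

**Step 2.** Process $x_r,x_{r-1},\dots,x_{j+1}$ in the mirrored way. This yields a table $Q'$ in which $Q'(Z)$ is the maximum of $\sum_{h>j}D_{x_h}(Y\cap F_{x_h})$ subject to $Y\cap C_j=Z$.

**Step 3.** The only flows on which both partial sums depend are those in $A_j$. Thus, for $L\subseteq L_j$ and $R\subseteq R_j$ with $d(L\cup R)\le c(e)$,
$$D_e(L\cup R)=\max_{A\subseteq A_j}\bigl(Q_{j-1}(A\cup L)+Q'(A\cup R)\bigr).\tag{7}$$
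All other entries of $D_e$ are set to $-\infty$.

The *max-plus product* of matrices $U$ and $W$ has the entries $\max_b(U_{ab}+W_{bc})$. Both (6) and (7) are of this form. So each position $i$ requires one max-plus product, whose three dimensions are $2^{|A_i|}$, $2^{|L_i|}$, and $2^{|R_i|}$ in some order.

### 3.3 Main Result

We use the following known fact, where $\tilde O$ hides factors polylogarithmic in $P$. The max-plus product of two $N\times N$ matrices with entries in $\{0,\dots,P\}\cup\{-\infty\}$ can be computed in $\tilde O(P\cdot N^{19/8})$ time. This combines the reduction to ordinary matrix multiplication in [1] with the bound $\omega<2.373<19/8$ on the matrix multiplication exponent [15].

**Theorem 2** *MDFT can be solved*

*(a) in $O\bigl(2^{\min\{k,\,k/2+3\ell/4\}}\cdot(m+n)\bigr)$ time for arbitrary profits, and*

*(b) in $\tilde O\bigl(2^{(k+\ell)/2}\cdot P\cdot(m+n)\bigr)$ time for integer profits with sum $P$.*

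**PROOF.** Correctness follows from (1), (6), and (7). There is one product for each incidence between an inner node and a tree edge, so there are $O(m+n)$ products. Consider one with dimensions $2^\alpha,2^\beta,2^\gamma$.

For (a), direct evaluation takes $O(2^{\alpha+\beta+\gamma})$ time. We have $\alpha+\beta+\gamma\le k$, since $A_i,L_i,R_i$ are disjoint subsets of $F_v$. Lemma 1(i) gives $\alpha+\beta+\gamma\le k/2+3\ell/4$.

For (b), every finite table entry lies in $\{0,\dots,P\}$, because distinct child subtrees contain distinct marked leaves. Let $\mu:=\min\{\alpha,\beta,\gamma\}$ and cut the matrices into square blocks of side $2^\mu$. There are $2^{\alpha+\beta+\gamma-3\mu}$ block products, each of cost $\tilde O(P\cdot2^{19\mu/8})$. By Lemma 1(ii), their total cost is
$$\tilde O\bigl(P\cdot2^{\alpha+\beta+\gamma-5\mu/8}\bigr)=\tilde O\bigl(P\cdot2^{(k+\ell)/2}\bigr).$$

It remains to account for the bookkeeping. Arranging a table as a matrix amounts to permuting its index bits. The list of new addresses can be built in time linear in the table size, by adding one bit at a time and doubling the list. The demands $d(X)$ are obtained in the same way. The sets $F_e$ are found by walking along all flows, whose total length is $O(\ell(m+n))$. The orderings and the sets $A_i,L_i,R_i$ cost $k^{O(1)}=O(2^{k/2})$ time per product.

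Finally, an optimal set of flows is recovered by tracing back through the stored tables. This requires a maximizing index for only one entry of each product. □

Rounding extends the smaller exponent to arbitrary profits if a small loss is acceptable.

**Corollary 3** *For arbitrary profits and $0<\varepsilon<1$, a routable set with at least $1-\varepsilon$ times the optimal profit can be found in $2^{(k+\ell)/2}((m+n)/\varepsilon)^{O(1)}$ time.*

**PROOF.** Discard all flows that are not routable alone. If any remain, their largest profit $p_{\max}$ is at most the optimum. Round each profit up to a multiple of $\varepsilon p_{\max}/m$. This changes the profit of any set by at most $\varepsilon p_{\max}$. After scaling, Theorem 2(b) applies with $P=O(m^2/\varepsilon)$. □

### 3.4 Solutions with Few Flows per Node

We now allow $k$ to be arbitrarily large. The idea is that a thin solution meets each junction graph in a few small connected components. These can be listed and then combined by color coding [2].

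We use the following result of [19]. For a set of size $N\ge2$, one can construct in $2^{O(s)}N\log N$ time a family of $2^{O(s)}\log N$ colorings with $2s$ colors such that every subset of size at most $2s$ is colored injectively by some member.

**Theorem 4** *Given $s\ge1$, a most profitable $s$-thin routable set can be found in $2^{O(s)}\ell^s(m+n)\log(m+n)$ time, for arbitrary demands and profits. In particular, this solves MDFT whenever some optimal solution is $s$-thin.*

**PROOF.** In the definition of $D_e$, additionally require $|S\cap F_u|\le s$ for all nodes $u$ of $T[v]$. Only sets $X$ with $|X|\le s$ are needed, so a table fits into an array of size $(\ell+1)^s\le(2\ell)^s$. Recurrence (1) holds with the extra condition $|Y|\le s$. Every value $D_x(\emptyset)$ is finite.

Fix an inner node $v$ of degree $N$ with parent edge $e$. For $Y\subseteq F_v$ with $|Y|\le s$, let $V(Y)$ be the set of vertices of $G_v$ touched by $Y$. Define the *gain*
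$$g(Y):=\sum_{x\in V(Y)\setminus\{e\}}\bigl(D_x(Y\cap F_x)-D_x(\emptyset)\bigr).$$
The sum in (1) equals $g(Y)$ plus the sum of $D_x(\emptyset)$ over all child edges, so it suffices to maximize the gain. Gains add up over vertex-disjoint sets.

A *piece* is a nonempty set of at most $s$ flows that forms a connected subgraph of $G_v$. A depth-first traversal of a piece with $i$ flows takes $i$ forward steps and $i$ backward steps. It is determined by its start vertex, the pattern of steps, and one of at most $\ell$ choices per forward step. Hence there are at most $N(4\ell)^i$ such pieces. All pieces and their gains can be listed in $2^{O(s)}\ell^sN$ time.

Fix a coloring $\chi$ of the vertices of $G_v$ from the family above. For a color set $\Gamma$, let $U(\Gamma,i)$ be the largest gain of a piece that has $i$ flows, avoids $e$, and uses only colors from $\Gamma$. If there is none, put $U(\Gamma,i):=-\infty$. Compute $H(\Gamma,0):=0$ and, for $1\le i\le s$,
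$$H(\Gamma,i):=\max\Bigl\{0,\ \max_{\Gamma'\subseteq\Gamma,\ 1\le i'\le i}\bigl(U(\Gamma',i')+H(\Gamma\setminus\Gamma',i-i')\bigr)\Bigr\}.$$
By induction, $H(\Gamma,i)$ is the largest gain of a union of pieces that avoid $e$, have pairwise disjoint color sets within $\Gamma$, and contain at most $i$ flows in total.

Now let $K$ range over the empty set and all pieces touching $e$. For the entry $X=K\cap F_e$, record the candidate gain
$$g(K)+H\bigl(\{1,\dots,2s\}\setminus\chi(V(K)),\ s-|K|\bigr).$$
For each $X$, keep the best candidate over all $K$ and all colorings.

Pieces with disjoint color sets are vertex-disjoint. So each candidate is the gain of some $Y$ with $|Y|\le s$ and $Y\cap F_e=X$. Conversely, any such $Y$ has $|V(Y)|\le2s$, so some coloring is injective on $V(Y)$. For this coloring, let $K$ be the component of $Y$ at $e$, or the empty set if there is none. The resulting candidate is at least $g(Y)$.

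Thus $D_e$ is computed correctly in $2^{O(s)}\ell^sN\log N$ time. Summing over all nodes gives the bound, and a solution is again found by tracing back. □

## 4 Lower Bounds

All our lower bounds come from one construction. It encodes variables in groups, a technique from [16]. Its chains extend the three-flow gadget of Garg et al. [9]. Below, $|\varphi|$ includes the size of the given decomposition.

**Lemma 5** *Let $b,g,h,w$ be positive integers with $\binom gh\ge2^b$. Let $\varphi$ be a CNF formula, given with a path decomposition of its primal graph whose bags have size at most $wb$. In time polynomial in $|\varphi|$, $w$, $g$, and $2^b$, one can construct an integer $\tau$ and an MDFT instance with unit demands, unit profits, and maximum degree at most three, such that*

*(i) $\varphi$ is satisfiable if and only if some routable set has at least $\tau$ flows;*

*(ii) $k\le g(w+3)+12\cdot2^b$;*

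*(iii) every routable set is $h(w+17)$-thin.*

**PROOF.** We may assume that every variable occurs in a clause.

*A program for $\varphi$.* Use $w$ registers of $b$ bits and one further one-bit register, the *flag*. Scan the bags from left to right. Give each new variable a bit position not held by another variable of the current bag, and emit an instruction that sets this bit nondeterministically.

Assign each clause to a bag containing its variables. After the new variables of that bag have been set, emit the following instructions for the clause: one that sets the flag to 0; one per literal that replaces the flag by its disjunction with the literal; and one that requires the flag to be 1. The initial register contents are arbitrary. A variable's bit is not overwritten while the variable is in the bag, so the program has a successful run if and only if $\varphi$ is satisfiable.

Each instruction accesses at most two registers. It permits at most $2^{b+1}$ combinations of their old and new values. Join any two consecutive instructions that access a given register by a *wire*. Instruction $j$ is then incident with $r_j$ wires, where $1\le r_j\le4$. Let $\mathcal R_j$ be the set of its permitted combinations, restricted to these wires. Thus $\varphi$ is satisfiable if and only if one can choose tuples $\sigma_j\in\mathcal R_j$ that agree on every wire. At most $w+1$ wires cross the gap between two consecutive instructions.

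*The tree.* Fix an injective encoding of register values by $h$-element subsets of $\{1,\dots,g\}$. Create a path, the *spine*, with one node $v_j$ per instruction and edge capacities $h(w+1)$. Join $v_j$ to a new node $u_j$ by an edge of capacity $hr_j$, the *leg*.

For instruction $j$, create a *port* $(j,z,i)$ for each incident wire $z$ and each $i\in\{1,\dots,g\}$. Create one further node, the *lock*. Attach these $gr_j+1$ nodes, one each, to the nodes of a new path that starts at $u_j$. The edges of this path have capacity $4h+2$. The attaching edges, called *gates*, have capacity 2.

For each wire $z$ between instructions $j$ and $j'$ and each $i$, add a *wire flow* between $(j,z,i)$ and $(j',z,i)$.

For $\sigma\in\mathcal R_j$, call port $(j,z,i)$ *open* if $i$ belongs to the encoding of $\sigma(z)$. Exactly $hr_j$ ports are open. List the lock and the other ports in their order along the path as $y_1,\dots,y_t$, where $t=t_j:=(g-h)r_j+1$. For each $y_i$, create a *cell*: a new node joined to two new leaves $a_i,a_i'$ by edges of capacity 1. The *chain* of $\sigma$ consists of the $2t+1$ flows
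$$(u_j,a_1),\ (a_1,a_1'),\ (a_1',a_2),\ \dots,\ (a_t,a_t'),\ (a_t',u_j).$$
Finally, attach all cells created for the same port or lock below that node, using a binary tree with edge capacities 2. All degrees are at most three. With $Z$ denoting the number of wires, put
$$\tau:=hZ+\sum_j\bigl(t_j|\mathcal R_j|+1\bigr).$$

*Part (i).* Suppose that tuples $\sigma_j$ agree on all wires. On each wire, route the $h$ flows that encode its value. Route the odd-numbered flows in the chain of each $\sigma_j$, and the even-numbered flows in all other chains. These are $\tau$ flows.

The spine and the legs are used only by wire flows and have enough capacity. Even-numbered chain flows stay inside their own cells, and every cell edge carries one flow. The selected chain of instruction $j$ uses any other edge at most twice and avoids the gates of open ports. The at most $4h$ routed wire flows of instruction $j$ end at distinct open ports. Hence all capacities are respected.

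Conversely, consider any routable set. Each wire flow uses two legs, and the legs have total capacity $2hZ$. So at most $hZ$ wire flows are routed, with equality only if every leg is full.

Consecutive flows of a chain share an edge of capacity 1. A chain of instruction $j$ therefore contributes at most $t_j+1$ flows, with equality only if exactly its odd-numbered flows are routed. Call such a chain *active*. An active chain fills the gates of $y_1,\dots,y_t$, including that of the lock. So each instruction has at most one active chain.

Consequently, a routable set with at least $\tau$ flows fills every leg and has an active chain, say that of $\sigma_j$, for every $j$. The $hr_j$ wire flows on leg $j$ can end only at ports open for $\sigma_j$, so they occupy exactly those ports. On each wire, the routed flows therefore encode the value chosen at either end. Since the encoding is injective, the tuples agree.

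*Part (ii).* At most $w+3$ wires pass or end at a given instruction. Thus a spine node lies on at most $g(w+3)$ flows. Any other node lies on at most $4g\le g(w+3)$ wire flows and meets at most $2^{b+1}$ chains. Each chain uses each edge at most twice, so it contributes at most six flows to a node.

*Part (iii).* No flow ends at a spine node. The number of routed flows there is at most half the incident capacity, which gives the bound $h(w+3)$. At any other node, the incident capacities sum to at most $3(4h+2)\le18h\le h(w+17)$. □

**Theorem 6** *Consider MDFT with unit demands and unit profits in trees of maximum degree at most three, and let $0<\varepsilon<1$.*

*(a) The problem is W[1]-hard with respect to $s$ on instances in which every routable set is $s$-thin.*

*(b) Under the pw-SETH, it cannot be solved in $(2-\varepsilon)^k(m+n)^{O(1)}$ time.*

*(c) Under the pw-SETH, it cannot be solved in $\psi(s)\,k^{(1-\varepsilon)s}(m+n)^{O(1)}$ time for any function $\psi$, even if every routable set is $s$-thin. The same holds with $\ell$ in place of $k$.*

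**PROOF.** (a) We reduce from finding a clique of size $w\ge2$ in a graph with $N\ge2$ vertices. Name the vertices by distinct strings of $b:=\lceil\log_2N\rceil$ bits, and take $w$ blocks of $b$ variables. For each pair of blocks and each ordered pair of strings that does not name two adjacent vertices, add a clause forbidding that assignment. The formula has polynomial size and is satisfiable if and only if the clique exists. Apply Lemma 5 with a single bag, $g=2^b$, and $h=1$. Then $s=w+17$ suffices.

(b) Put $g:=2h$ and $b:=\lfloor\log_2\binom{2h}{h}\rfloor\ge g-\log_2(g+1)-1$. Then $g/b$ tends to 1 as $h$ grows. Fix $h$ with $(2-\varepsilon)^{g/b}<2$. Given a formula with a decomposition of width $\mathrm{pw}$, apply Lemma 5 with $w:=\lceil(\mathrm{pw}+1)/b\rceil$. The instance has polynomial size and satisfies $k\le(g/b)\,\mathrm{pw}+O(1)$. The assumed algorithm would therefore refute the pw-SETH.

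(c) Let $w$ be a constant to be chosen. Apply Lemma 5 with $b:=\lceil(\mathrm{pw}+1)/w\rceil$, $g:=2^b$, and $h:=1$. Then $s=w+17$ is constant and $k\le(w+15)2^b$. The construction and the assumed algorithm together take
$$O\bigl(2^{b((1-\varepsilon)(w+17)+C)}\,|\varphi|^{O(1)}\bigr)$$
time, where $C$ does not depend on $w$. Choose $w$ so large that $(1-\varepsilon)(w+17)+C\le(1-\varepsilon/2)w$. Since $bw\le\mathrm{pw}+w$, the time is $O(2^{(1-\varepsilon/2)\mathrm{pw}}|\varphi|^{O(1)})$, contradicting the pw-SETH. The statement for $\ell$ follows from $\ell\le k$. □

## 5 Conclusion

Theorems 2 and 6 identify when the factor $2^k$ can be avoided. For polynomially bounded integer profits and any fixed $\rho<1$, instances with $\ell\le\rho k$ can be solved with base $2^{(1+\rho)/2}<2$. For $\rho=1$, no base below 2 is possible under the pw-SETH. Moreover, the parameters $\ell$ and $s$ discussed in [11] each lead to a hard problem, but together they give fixed-parameter tractability.

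Two questions remain. Can the exponent $(k+\ell)/2$ be attained by an exact algorithm whose running time is polynomial in the encoding length of the profits? And for small profits, how small can $\theta$ be in an exponent of the form $\theta k+(1-\theta)\ell$? We have shown that $\theta=1/2$ is possible, whereas $\theta=0$ would imply P = NP.
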